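# The Number of Spread-Out Eigenvectors in Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods read global structure from Laplacian eigenvectors that are spread over many sample points. This paper asks how many such eigenvectors the unnormalized Laplacian can have. The answer comes from a rank inequality for eigenvectors, proved by integrating resolvents over a hyperbolic polygon. If the similarity matrix of $n$ points has rank $r$ and the degrees are distinct, then at most $16rn/\ell$ eigenvectors are spread over more than $\ell$ points. This holds however close the degrees are, and it is optimal up to the constant. For random samples, it implies that the number of eigenvectors spread over a fixed fraction of the data is bounded in order by the effective rank of the similarity operator at level $n^{-1/2}$. For the Gaussian similarity and any atomless distribution with compact support in $\mathbb R^m$, this number is $O((\log n)^{m-1})$. The normalized Laplacian obeys no such bound. On the circle, where the two limit operators are proportional, it has at least $cn/\log n$ spread-out eigenvectors, against order $\log n/\log\log n$ without normalization.

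## 1 Introduction

Spectral clustering represents a data set by eigenvectors of a graph Laplacian. It works as intended when these vectors resemble indicators of large clusters, or more generally functions on the data space. Such vectors distribute their mass over many sample points. In this paper we count the eigenvectors with this property, wherever in the spectrum they occur.

For a fixed similarity function, von Luxburg et al. (2005, 2008) proved that any fixed number of leading eigenvectors of the unnormalized Laplacian converge, provided the limit eigenvalues are simple and avoid the range of the degree function. When this condition fails, one observes eigenvectors close to Dirac vectors (von Luxburg, 2007). The limit theory does not say how many eigenvectors are spread out at a given sample size. When the degree function is constant, it does not even distinguish the normalized from the unnormalized Laplacian, since their limit operators are then proportional.

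The unnormalized Laplacian is a diagonal matrix plus a perturbation of large norm and small effective rank. For *eigenvalues*, such perturbations are controlled by the classical rank inequality: a perturbation of rank $r$ changes the eigenvalue counting function by at most $r$ (see Bai and Silverstein, 2010). The standard bounds for *eigenvectors* instead compare the norm of the perturbation with a spectral gap (Davis and Kahan, 1970).

The closest earlier results we know are of two kinds. In rank one the eigenvectors have an explicit form (Bunch et al., 1978), and their localization has been analyzed in particular models, such as the complete graph with a random potential (Aizenman et al., 2015) and quantum star graphs (Kameni and Schubert, 2014). In any rank, the bounds of Beckermann and Townsend (2017) control the overlap between old and new eigenvectors belonging to two separated intervals. They use Möbius invariance, as we do, but they treat one pair of intervals at a time and deteriorate as the intervals approach each other.

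Our first result is a rank inequality for eigenvectors. It needs no randomness, and depends neither on gaps nor on the norm of the perturbation. Our second and third results apply it to random samples, for general and for Gaussian similarities. The fourth shows that the general bound is attained, and that normalization can increase the count exponentially while leaving the limit eigenfunctions unchanged.

## 2 Graph Laplacians and spread-out eigenvectors on finite samples

Let $X_1,\dots,X_n$ be points of a data space $\mathcal X$, and let $s\ge0$ be a symmetric similarity function. We write $K_n=(s(X_i,X_j))_{i,j}$, $d_i=\sum_j s(X_i,X_j)$ and $D_n=\operatorname{diag}(d_i)$. The two Laplacians are
$$L_n=D_n-K_n,\qquad L_n'=D_n^{-1/2}L_nD_n^{-1/2}.$$

For a unit vector $v$, the mass outside its $\ell$ largest coordinates is
$$\tau_\ell(v)=\min_{|J|\le \ell}\ \sum_{i\notin J}v_i^2 .$$
We call $v$ *$\ell$-spread* if $\tau_\ell(v)\ge1/2$. For example, the normalized indicator of a cluster with at least $2\ell$ points is $\ell$-spread.

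Fix an orthonormal eigenbasis $v_1,\dots,v_n$ of $L_n$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Let $N(\ell)$ be the number of its $\ell$-spread members, and put $T(\ell)=\sum_k\tau_\ell(v_k)$. Then
$$N(\ell)\le 2T(\ell).$$
The corresponding count for $L_n'$ is $N'(\ell)$. All theorems hold for every choice of eigenbasis.

The *effective rank at level $t>0$* of a matrix $M$ with singular values $\sigma_j$ is
$$r_t(M)=\sum_j\min(1,\sigma_j^2/t^2).$$
Writing $\|\cdot\|_F$ for the Frobenius norm, the Eckart–Young theorem gives, for every matrix $\tilde M$,
$$r_t(M)\le \operatorname{rank}\tilde M+\|M-\tilde M\|_F^2/t^2. \tag{1}$$

Finally, $Z_n=O_P(a_n)$ means that $\limsup_n\Pr(Z_n>Ca_n)\to0$ as $C\to\infty$. We write $Z_n\asymp_P a_n$ if also $\limsup_n\Pr(Z_n<ca_n)\to0$ as $c\to0$.

## 3 Counting results

We begin with a statement about arbitrary data sets.

**Theorem 1 (Rank inequality for eigenvectors)**

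1. *If $K_n$ has rank $r$ and the degrees are distinct, then for every integer $\ell\ge1$,*
$$T(\ell)\le \frac{8rn}{\ell},\qquad\text{and hence}\qquad N(\ell)\le\frac{16rn}{\ell}.$$
2. *Let $t,\ell>0$. If no closed interval of length $200t$ contains more than $\ell/4$ of the degrees, counted with multiplicity, then $T(\ell)\le 32\,r_t(K_n)\,n/\ell$.*
3. *Let $\ell$ be a power of two, $1\le r\le4\ell$, and $n$ a multiple of $4\ell$. There is a similarity matrix of rank $r$ with positive entries and distinct degrees for which $N(\ell)\ge rn/(4\ell)$.*

At small scales, part 1 says that $\lceil 8r/\varepsilon\rceil$ coordinates capture all but $\varepsilon$ of the mass of an average eigenvector. At large scales, it says that only $O(r)$ eigenvectors can be spread over a fixed fraction of the data. The upper bounds do not use the Laplacian structure. They hold for any two symmetric matrices, with the eigenvectors of one written in the eigenbasis of the other.

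We now turn to random samples. Our *general assumptions* are as follows. The space $\mathcal X$ is compact and metric, $s$ is continuous, and the $X_i$ are independent with distribution $P$. Moreover, there are *no twins*: almost surely, $s(X_1,\cdot)\ne s(X_2,\cdot)$ in $L^2(P)$.

Put $Sf(x)=\int s(x,y)f(y)\,dP(y)$, and let $d=S1$ be the degree function. The limit operators of $\frac1nL_n$ and $L_n'$ are $Uf=df-Sf$ and $U'f=f-d^{-1/2}S(d^{-1/2}f)$, the latter defined when $d>0$.

**Theorem 2 (Count for general similarities)** *Under the general assumptions, let $\mu_j$ be the eigenvalues of $S$ on $L^2(P)$, with multiplicity. For every $\delta>0$,*
$$T(\delta n)=O_P(\rho_n),\qquad\text{where}\quad \rho_n=\sum_j\min(1,n\mu_j^2).$$

Since $\sum_j\mu_j^2<\infty$, we always have $\rho_n=o(n)$. So only a vanishing fraction of the eigenvectors of $L_n$ is spread out.

This conclusion requires the absence of twins. With twins, the law of $s(X_1,\cdot)$ has an atom, and a positive fraction of the rows of $K_n$ coincide. The zero-sum vectors supported on these rows then lie in one eigenspace of $L_n$, and they have a spread-out Fourier basis.

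For the Gaussian similarity we obtain a bound in terms of the dimension alone. The distribution need not have a density or lie on a manifold.

**Theorem 3 (Count for the Gaussian similarity)** *Let $s(x,y)=\exp(-\|x-y\|^2/h^2)$ with $h>0$ fixed, and let $P$ be an atomless distribution with compact support in $\mathbb R^m$. For every $\delta>0$ there is $C=C(P,h,\delta)$ such that, with probability tending to one,*
$$T(\delta n)\le C(\log n)^{m-1}.$$

One might suspect that these bounds only reflect the smoothness of $s$, and so apply to every Laplacian. The following examples show otherwise. In both, $d$ is constant, $U=d\,U'$, and $U$ has infinitely many isolated eigenvalues below the range of $d$. Thus the degree condition of von Luxburg et al. (2005) holds for any number of leading eigenvalues.

**Theorem 4 (Sharpness, and the effect of normalization)** *The following holds for all sufficiently small $\delta>0$.*

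1. *Let $P$ be uniform on $\{-1,1\}^{\mathbb N}$ and $s(x,y)=1+\sum_{j\ge1}\mu_jx_jy_j$. Here $\mu_j$ is proportional to $j^{-\beta}$ with $\beta>1$, and $\sum_{j\ge1}\mu_j=1/2$. Then*
$$N(\delta n)\asymp_P n^{1/(2\beta)},\qquad N'(\delta n)\asymp_P n .$$
2. *Let $P$ be uniform on the unit circle in $\mathbb R^2$, and let $s$ be Gaussian. Then*
$$N(\delta n)\asymp_P\frac{\log n}{\log\log n},$$
*whereas, for some $c>0$, $N'(\delta n)\ge cn/\log n$ with probability tending to one.*

In both examples the order $\rho_n$ of Theorem 2 is attained. The second also shows that Theorem 3 is sharp in the plane up to a factor $\log\log n$.

## 4 Mathematical details

Steps 1 to 3 are deterministic and prove Theorem 1. Each point of the upper half-plane gives one inequality for the overlaps between two eigenbases. We integrate these inequalities over a polygon whose hyperbolic area depends only on its number of vertices, which is why no gaps appear. Step 4 proves Theorems 2 and 3, and Step 5 treats the examples.

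**Step 1: Comparison of resolvents.**

Let $A$ and $B$ be real symmetric $n\times n$ matrices, with orthonormal eigenbases $Au_i=a_iu_i$ and $Bv_k=b_kv_k$. Put $p_{ik}=\langle u_i,v_k\rangle^2$. For $z=\xi+\mathrm i\eta$ with $\eta>0$, define
$$\kappa_z(a,b)=\eta^2\Big|\frac1{a-z}-\frac1{b-z}\Big|^2,\qquad a,b\in\mathbb R .$$

**Proposition 5 (One inequality for each point)** *We have $0\le\kappa_z\le1$ and*
$$\sum_{i,k}p_{ik}\,\kappa_z(a_i,b_k)\le\min\{\operatorname{rank}(A-B),\ 2r_\eta(A-B)\}.$$

*Proof.* Write $R_A=(A-z)^{-1}$. Computing the entries $u_i^\top(R_A-R_B)v_k$ shows that the sum equals $\eta^2\|R_A-R_B\|_F^2$.

For real $a$, the number $1/(a-z)$ lies on the circle with center $\mathrm i/(2\eta)$ and radius $1/(2\eta)$. Hence $\kappa_z\le1$. Likewise, both resolvents are within $1/(2\eta)$ of $\frac{\mathrm i}{2\eta}I$ in operator norm, so $\|R_A-R_B\|\le1/\eta$. The matrix $R_A-R_B=R_A(B-A)R_B$ has the same rank as $A-B$, and the first bound follows.

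For the second bound, split $B-A=E_1+E_2$ spectrally, with $E_1$ containing the eigenvalues of modulus greater than $\eta$. Passing through the matrix $A+E_1$ gives
$$\eta\|R_A-R_B\|_F\le(\operatorname{rank}E_1)^{1/2}+\|E_2\|_F/\eta .$$
The square of the right side is at most $2r_\eta(A-B)$. □

**Step 2: Integration over an ideal polygon.**

Let $q\ge3$. Cut points $t_1<\dots<t_{q-1}$ divide the line into $q$ open intervals. Let $\Pi$ be the region above the semicircles erected on the bounded intervals:
$$\Pi=\bigcup_{j=1}^{q-2}\Big\{\xi+\mathrm i\eta:\ t_j\le\xi\le t_{j+1},\ \ \eta>\sqrt{(\xi-t_j)(t_{j+1}-\xi)}\Big\}.$$
This is the ideal hyperbolic polygon with vertices $t_1,\dots,t_{q-1},\infty$. Its area with respect to $d\omega=\eta^{-2}d\xi\,d\eta$ is
$$\omega(\Pi)=\sum_{j=1}^{q-2}\int_{t_j}^{t_{j+1}}\frac{d\xi}{\sqrt{(\xi-t_j)(t_{j+1}-\xi)}}=\pi(q-2). \tag{2}$$

**Proposition 6 (Two exceptional intervals)** *For each real $b$ other than a cut point, one can choose two of the $q$ intervals such that every $a$ in any other interval satisfies*
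$$\int_\Pi\kappa_z(a,b)\,d\omega\ge\pi\log\tfrac43 .$$
*If all bounded intervals have length at least $200t$, then the integral over $\Pi\cap\{\eta\ge t\}$ is at least $\pi/4$.*

*Proof.* (a) *Choice of the intervals.* The first exceptional interval is the one containing $b$. The map $z\mapsto1/(b-z)$ preserves the upper half-plane and sends the vertices of $\Pi$ to $q$ real numbers. It sends the other $q-1$ intervals to the gaps between these numbers. As the second exceptional interval, take one with the longest image. Each remaining image then has length at most half the distance between the two extreme image vertices.

(b) *Change of variables.* Let $a$ lie in a remaining interval, and put
$$\zeta=\varphi(z)=\frac1{b-z}-\frac1{b-a}.$$
Then $\varphi(a)=0$ and $\varphi'/\varphi=(b-a)/((z-a)(b-z))$. Therefore $\kappa_z(a,b)\,d\omega$ becomes $|\zeta|^{-2}$ times Lebesgue measure.

Let $(-x_0,y_0)$ be the image of the interval containing $a$, and let $-x_1,y_1$ be the extreme vertices of $\varphi(\Pi)$. By (a),
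$$0<x_0\le x_1,\qquad 0<y_0\le y_1,\qquad x_0+y_0\le\tfrac12(x_1+y_1). \tag{3}$$
Write $H(x,y)$ for the upper half-disc with diameter $[x,y]$. Up to boundaries, the ideal polygon $\varphi(\Pi)$ is $H(-x_1,y_1)$ with the half-discs over its gaps removed. So it contains
$$\Gamma=H(-x_1,y_1)\setminus\big(H(-x_1,-x_0)\cup H(-x_0,y_0)\cup H(y_0,y_1)\big).$$

(c) *The integral over $\Gamma$.* For $x,y>0$, the circle with diameter $[-x,y]$ has a polar equation $R(\theta)$ satisfying $R(-\theta)=R(\theta)$ and $R(\theta)R(\theta+\pi)=xy$. Thus $\int_0^\pi\log R\,d\theta=\frac\pi2\log(xy)$, and
$$\int_{H(-x_1,y_1)\setminus H(-x_0,y_0)}|\zeta|^{-2}=\frac\pi2\log\frac{x_1y_1}{x_0y_0}.$$
The mean of $|\zeta|^{-2}$ on a circle $|\zeta-c|=R$ with $R<c$ is $1/(c^2-R^2)$. Integrating over $R$ gives
$$\int_{H(y_0,y_1)}|\zeta|^{-2}=\frac\pi2\log\frac{(y_0+y_1)^2}{4y_0y_1},$$
and similarly for $H(-x_1,-x_0)$. Subtracting, we obtain
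$$\int_\Gamma|\zeta|^{-2}=\pi\log\frac{4}{(1+x_0/x_1)(1+y_0/y_1)}.$$
By (3), both ratios are at most $1$, and one of them is at most $1/2$. This proves the first claim.

(d) *Truncation.* The set $\varphi^{-1}(\Gamma)$ is an ideal polygon spanned by at most four vertices of $\Pi$. It lies above the semicircles joining its consecutive finite vertices. There are at most three of these, each of radius $R\ge100t$. Integrating as in (2), the region above one of them and below height $t$ has $\omega$-measure at most $2\arcsin(t/R)$. Since $\kappa_z\le1$, the truncated integral is at least
$$\pi\log\tfrac43-6\arcsin\tfrac1{100}>0.84>\pi/4 .\qquad\square$$

**Proposition 7 (Two-interval inequality)** *Suppose that no cut point is an eigenvalue of $A$ or $B$. For each $k$ there is a union $G_k$ of two of the intervals such that*
$$\sum_k\sum_{i:\,a_i\notin G_k}p_{ik}\le\tfrac72\,(q-2)\operatorname{rank}(A-B).$$
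*If all bounded intervals have length at least $200t$, the left side is also at most $8(q-2)\,r_t(A-B)$.*

*Proof.* Let $G_k$ consist of the exceptional intervals for $b_k$. Integrate Proposition 5 over $\Pi$, and use (2), Proposition 6 and $1/\log\frac43<\frac72$. For the second bound, integrate over $\Pi\cap\{\eta\ge t\}$, where $r_\eta\le r_t$. □

**Step 3: Application to the Laplacian.**

*Proof of Theorem 1, part 1.* We may assume $r\ge1$. Since $T(\ell)\le n$, we may also assume $\ell\ge8$. Take $A=D_n$ with the coordinate basis, and $B=L_n$. Cut the ordered degrees into $q$ groups of size $\lfloor\ell/2\rfloor$, the last possibly smaller, using cut points outside both spectra. Any two groups contain at most $\ell$ indices. If $q\le2$, then $T(\ell)=0$. Otherwise $q-2\le2n/(\ell-1)$, and Proposition 7 gives
$$T(\ell)\le\frac{7rn}{\ell-1}\le\frac{8rn}\ell .\qquad\square$$

Part 2 is the case $Z=\{1,\dots,n\}$ of the next proposition. For a set $Z$ of indices, let $K^Z$ be obtained from $K_n$ by setting to zero the entries whose row and column both lie outside $Z$.

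**Proposition 8 (Localization on a subset)** *Suppose that no closed interval of length $200t$ contains more than $\ell/4$ of the degrees $d_i$, $i\in Z$. Then there are sets $J_k$ with $|J_k|\le\ell$ and*
$$\sum_k\sum_{i\in Z\setminus J_k}v_{k,i}^2\le32\,r_t(K^Z)\,n/\ell .$$

*Proof.* Take $B=L_n$ and $A=L_n+K^Z$. For $i\in Z$, the $i$-th coordinate vector is an eigenvector of $A$ with eigenvalue $d_i$. Complete these vectors to an eigenbasis of $A$.

Go through the degrees $d_i$, $i\in Z$, in increasing order, keeping equal degrees together. Close a group as soon as it has more than $\ell/4$ members. Each group then has at most $\ell/2$ members, and the number $q$ of groups satisfies $q-1\le4n/\ell$. The case $q\le2$ is trivial.

Otherwise, separate the groups by cut points outside both spectra. Each bounded interval contains more than $\ell/4$ of the degrees, so it is longer than $200t$. Apply the second bound of Proposition 7, with $J_k=\{i\in Z:d_i\in G_k\}$. □

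*Proof of Theorem 1, part 3.* Let $q=n/(4\ell)$, and let $x\in\mathbb R^q$ have distinct positive entries. Let $w_1,\dots,w_{4\ell}$ be the normalized columns of a Hadamard matrix, with $w_1$ constant. Choose $1=c_1>\dots>c_r>0$ with $c_2+\dots+c_r<1$, and set $c_j=0$ for $j>r$. The matrix
$$K=xx^\top\otimes\sum_jc_jw_jw_j^\top$$
has positive entries and rank $r$. Its degree matrix is $\Delta\otimes I$, where $\Delta=(\sum_ax_a)\operatorname{diag}(x)$. On $\mathbb R^q\otimes w_j$, the Laplacian acts as $\Delta-c_jxx^\top$.

For $j\le r$, the eigenvalues of this block are the $q$ distinct roots of $c_j\sum_ax_a^2/(\Delta_{aa}-\lambda)=1$. They differ for different $j$, and they differ from all $\Delta_{aa}$. So the Laplacian has $rq$ simple eigenvalues with unit eigenvectors of the form $u\otimes w_j$. All squared coordinates of these vectors are at most $1/(4\ell)$, so $\tau_\ell\ge3/4$.

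Now replace $K_{ij}$ by $y_iK_{ij}y_j$, with $y$ close to $(1,\dots,1)$. The degrees are pairwise different polynomials in $y$, because only the $i$-th contains $y_i^2$. They are therefore distinct for generic $y$. Rank and positivity are preserved. By continuity, the $rq$ eigenvectors remain $\ell$-spread. □

**Step 4: Random samples.**

Even when the degree function is constant, sampling disperses the degrees over a range of order $\sqrt n$.

**Proposition 9 (Dispersion of the degrees)** *Under the general assumptions, for all $\delta,\varepsilon>0$ there is $\gamma>0$ with the following property. For large $n$, with probability at least $1-\varepsilon$, no closed interval of length $\gamma\sqrt n$ contains more than $\delta n$ degrees.*

*Proof.* Condition on $X_1,X_2$. Up to a bounded term, $d_1-d_2$ is the sum of the bounded i.i.d. variables $s(X_1,X_l)-s(X_2,X_l)$, $l\ge3$. As there are no twins, these have nonzero mean or positive variance. By the law of large numbers or the central limit theorem, the conditional probability of $|d_1-d_2|\le\gamma\sqrt n$ converges to a limit that vanishes as $\gamma\to0$. By dominated convergence, the same holds unconditionally.

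An interval containing more than $\delta n$ degrees yields at least $\delta n(\delta n-1)$ such ordered pairs. Markov's inequality finishes the proof. □

*Proof of Theorem 2.* For $c\le1$ we have $r_{ct}\le c^{-2}r_t$. Proposition 9 and part 2 of Theorem 1 therefore reduce the claim to $\mathbb E\,r_{\sqrt n}(K_n)=O(\rho_n)$.

Let $f_j$ be orthonormal eigenfunctions for the nonzero $\mu_j$, in their continuous versions $f_j=Sf_j/\mu_j$. Put
$$F=\{j:n\mu_j^2>1\},\qquad \tilde s(x,y)=\sum_{j\in F}\mu_jf_j(x)f_j(y).$$
The matrix $(\tilde s(X_i,X_j))_{i,j}$ has rank at most $|F|$. Off the diagonal,
$$\mathbb E\,(s-\tilde s)(X_1,X_2)^2=\sum_{j\notin F}\mu_j^2.$$
On the diagonal, the Cauchy–Schwarz and Bessel inequalities give
$$\tilde s(x,x)^2\le\Big(\sum_{j\in F}\mu_j^2f_j(x)^2\Big)\Big(\sum_{j\in F}f_j(x)^2\Big)\le\|s\|_\infty^2\sum_{j\in F}f_j(x)^2 .$$
Hence, by (1),
$$\mathbb E\,r_{\sqrt n}(K_n)\le|F|+n\sum_{j\notin F}\mu_j^2+2\|s\|_\infty^2(1+|F|).$$
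The first two terms add up to $\rho_n$. Since $S\ne0$, we have $1\le|F|\le\rho_n$ for large $n$, and the claim follows. □

*Proof of Theorem 3.* Let $\mathcal X$ be the support of $P$. For distinct $x,y\in\mathcal X$, the continuous function $s(x,\cdot)-s(y,\cdot)$ is nonzero at $x$. Since $P$ is atomless, there are no twins.

Let $\Sigma$ be the union of the level sets of $d$ in $\mathcal X$ that have probability at least $\delta/8$. There are finitely many of them, possibly none. Put $Z=\{i:X_i\in\Sigma\}$.

(a) *Coordinates outside $Z$.* After removal of these levels, all atoms of the law of $d(X_1)$ have mass below $\delta/8$. By compactness, there is $\gamma>0$ such that the remaining measure gives mass at most $\delta/4$ to every interval of length $4\gamma$. Also, $\max_i|d_i/n-d(X_i)|\to0$ almost surely (von Luxburg et al., 2005, Proposition 5).

By the Glivenko–Cantelli theorem, with probability tending to one, for every $k$ at most $\delta n/2$ indices $i\notin Z$ satisfy $|d_i-\lambda_k|\le\gamma n$. For the other indices we use $(d_i-\lambda_k)v_{k,i}=(K_nv_k)_i$, which gives
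$$\sum_k\ \sum_{i:\,|d_i-\lambda_k|>\gamma n}v_{k,i}^2\le\frac{\|K_n\|_F^2}{\gamma^2n^2}\le\gamma^{-2}.$$

(b) *The effective rank of $K^Z$.* The function $d$ extends to an entire function on $\mathbb C^m$. It is not constant, because on $\mathbb R^m$ it is positive and vanishes at infinity. Fix a point of $\Sigma$ and take it as the origin. After a rotation, $f=d-d(0)$ vanishes to a finite order $p$ along the last coordinate axis. Write $x=(x',x_m)$.

We use the Weierstrass division theorem with bounds (Hörmander, 1990, Theorem 6.1.1). It provides a polydisc on which every bounded holomorphic $g$ can be written as $g=uf+R$. Here $u$ and $R$ are holomorphic, $R$ is a polynomial in $x_m$ of degree less than $p$, and $\sup|u|\le C\sup|g|$.

Apply this to $g=s(\cdot,y)$. Near the origin, $f$ vanishes on $\Sigma$. For such $x\in\Sigma$ and all $y\in\mathcal X$ we thus have
$$s(x,y)=\sum_{a=0}^{p-1}c_a(x',y)\,x_m^a ,$$
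where the $c_a$ are holomorphic in $x'$ on a fixed polydisc and bounded uniformly in $y$.

Truncate their Taylor series in $x'$ at total degree $k$. This leaves $O(k^{m-1})$ products of a function of $x$ with a function of $y$. On a smaller polydisc the error is $O(2^{-k})$, by Cauchy's estimates. Partition the compact set $\Sigma$ into finitely many pieces, each inside such a smaller polydisc, and take $k$ of order $\log n$. Then $s$ is approximated on $\Sigma\times\mathcal X$ to within $1/n$ by a kernel of rank $O((\log n)^{m-1})$.

Use this approximation for the rows of $K^Z$ indexed by $Z$, and its transpose for the remaining nonzero block. By (1), $r_1(K^Z)=O((\log n)^{m-1})$.

(c) *Coordinates in $Z$.* By Proposition 9, with probability tending to one, Proposition 8 applies with $t=1$ and $\ell=\delta n/2$. Together with (a), this gives
$$T(\delta n)\le\gamma^{-2}+64\,\delta^{-1}r_1(K^Z),$$
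and (b) completes the proof. □

**Step 5: The two examples.**

Both examples satisfy the general assumptions. In both, $d$ equals a constant $\mu_0$, and
$$\tfrac1nK_n=\sum_j\mu_j\psi_j\psi_j^*,$$
where the $\psi_j$ are the sampled eigenfunctions of $S$ divided by $\sqrt n$. With $W=(D_n/(n\mu_0))^{-1/2}$,
$$\mu_0I-\tfrac1nL_n=\sum_j\mu_j\psi_j\psi_j^*+\big(\mu_0I-\tfrac1nD_n\big),\qquad \mu_0(I-L_n')=\sum_j\mu_j(W\psi_j)(W\psi_j)^* . \tag{4}$$
The degree fluctuations enter additively in the first formula and multiplicatively in the second. This causes the difference between the two counts. Below, $M$ denotes either matrix in (4), and $\chi_j$ denotes $\psi_j$ or $W\psi_j$ accordingly.

*Proof of Theorem 4, part 1.* Here $\rho_n$ has order $n^{1/(2\beta)}$, so Theorem 2 gives the upper bound on $N$. We have $\mu_0=1$, the vector $\psi_0$ is constant, and the other $\sqrt n\,\psi_j$ are independent vectors of random signs. Moreover,
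$$\mathbb E\,\|\tfrac1nD_n-I\|\le\sum_{j\ge1}\mu_j\,\mathbb E\,|\langle\psi_0,\psi_j\rangle|\le n^{-1/2}.$$

For a $p\times q$ matrix $\Psi$ of independent signs, with probability at least $1-2e^{-cu^2}$, every unit vector $x$ satisfies $\big|\|\Psi x\|-\sqrt p\big|\le C\sqrt q+u$ (Vershynin, 2012, Theorem 5.39). A constant column is allowed, since multiplying the rows by independent signs does not change $\|\Psi x\|$.

Let $J=\lfloor\varepsilon n\rfloor$, with $\varepsilon$ and $\delta$ small. Apply this bound to the matrix $\sqrt n(\psi_0,\dots,\psi_J)$ and, by a union bound, to all its submatrices with $\lfloor\delta n\rfloor$ rows. Since $\|W-I\|\to0$ in probability, the following holds with probability tending to one:

- the matrix $(\chi_0,\dots,\chi_J)$ has smallest singular value at least $3/4$;
- each of its submatrices with at most $\delta n$ rows has norm at most $1/4$.

So every vector of norm at most one in its range has norm at most $1/3$ on any $\delta n$ coordinates. This is the familiar spreading property of random subspaces (Kashin, 1977).

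Write $M=M_0+E$, with $M_0=\sum_{j\le J}\mu_j\chi_j\chi_j^*$. Splitting the remaining indices into blocks of length $J$ and using the same bound on each block gives
$$\mathbb E\,\Big\|\sum_{j>J}\mu_j\psi_j\psi_j^*\Big\|\le C\sum_{p\ge1}\mu_{pJ}=O(n^{-\beta}).$$
By (4), $\|E\|=O_P(n^{-1/2})$ without normalization, and $\|E\|=O_P(n^{-\beta})$ with it.

For $k\le J$, the $(k+1)$-th largest eigenvalue of $M_0$ is at least $\mu_k/2$. If $\mu_k>12\|E\|$, the corresponding eigenvalue $\nu$ of $M$ exceeds $5\|E\|$. Its unit eigenvector $v=(M_0v+Ev)/\nu$ is then within $1/5$ of the range of $M_0$. On any $\delta n$ coordinates, $v$ has norm at most $1/3+1/5<1/\sqrt2$, so it is $\delta n$-spread. Counting the indices $k\le J$ with $\mu_k>12\|E\|$ gives both lower bounds. □

*Proof of Theorem 4, part 2.* Let $\theta_l$ be the angle of $X_l$, and put $\psi_j=n^{-1/2}(e^{\mathrm ij\theta_l})_l$ for $j\in\mathbb Z$. Expanding $s=\exp(2(\cos(\theta-\theta')-1)/h^2)$ gives, for $j\ge0$,
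$$\mu_j=\mu_{-j}=e^{-2/h^2}\sum_{p\ge0}\frac{h^{-2(2p+j)}}{p!\,(p+j)!}.$$
Thus $\mu_{j+1}/\mu_j\to0$ and $\log(1/\mu_j)\sim j\log j$. It follows that $\rho_n$ has order $\log n/\log\log n$, and Theorem 2 gives the upper bound.

Fix a small $\varepsilon>0$. By the matrix Chernoff inequality (Tropp, 2012), the Gram matrix of $(\psi_j)_{|j|\le J}$ is within $\varepsilon$ of the identity, except with probability at most
$$2(2J+1)\exp\Big(-\frac{\varepsilon^2n}{3(2J+1)}\Big).$$
This tends to zero for $J=\lfloor cn/\log n\rfloor$ with $c$ small. By Hoeffding's inequality, $\|\frac1nD_n-\mu_0I\|\le n^{-1/3}$ with probability tending to one. On these events and for large $n$, the Gram matrix of the $\chi_j$ is within $2\varepsilon$ of the identity.

Let $k_0\le k\le J$, where $k_0$ is a large constant. In the unnormalized case, require also $\mu_k\ge n^{-1/4}$. The matrix $M_k=\sum_{|j|\le k}\mu_j\chi_j\chi_j^*$ has $2k+1$ nonzero eigenvalues, all at least $\mu_k/2$. By (4), $\|M-M_k\|\le\varepsilon\mu_k$ for large $n$. The Davis–Kahan theorem shows that the projection onto the top $2k+1$ eigenvectors of $M$ is within $O(\varepsilon)$ of the projection onto $\operatorname{span}\{\chi_j:|j|\le k\}$. Here and below, the implied constants are absolute.

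For $k>k_0$, let $v$ be the eigenvector of $M$ in position $2k$ or $2k+1$ from the top. The statement for $k$ gives $v=\sum_{|j|\le k}c_j\chi_j+O(\varepsilon)$, with $\|c\|\le1+O(\varepsilon)$. The statement for $k-1$, together with the bound on the Gram matrix, gives $\|(c_j)_{|j|<k}\|=O(\varepsilon)$.

So $v$ is within $O(\varepsilon)$ of $c_k\psi_k+c_{-k}\psi_{-k}$, whose coordinates have modulus at most $2/\sqrt n$. On any $n/100$ coordinates, $v$ has norm at most $1/5+O(\varepsilon)<1/\sqrt2$. Hence it is $\delta n$-spread for $\delta\le1/100$. The number of admissible $k$ has order $\log n/\log\log n$ without normalization, and order $n/\log n$ with it. □

## 5 Conclusions

The rank of the similarity matrix limits how many eigenvectors of the unnormalized Laplacian can be spread out. The bound $rn/\ell$ holds at every scale, for every data set with distinct degrees, and only its constant can be improved. On random samples, the rank is replaced by the effective rank at the level of the degree fluctuations.

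This gives a reason to normalize that cannot be seen in the limit operators. Even when they are proportional, and every fixed leading eigenspace converges for both Laplacians, normalization can supply exponentially more spread-out eigenvectors. The difference matters for methods whose number of eigenvectors grows with the sample size.

Our bounds count eigenvectors and do not decide the behavior of any particular one. We also do not know whether the exponent $m-1$ in Theorem 3 is optimal for $m\ge3$.
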